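# FINGER Bounds on von Neumann Graph Entropy by Averaging: Proof, Error Analysis, and Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The FINGER method of Chen, Wu, Liu and Rajapakse estimates the von Neumann graph entropy (VNGE) $H$ through a quadratic proxy $Q$. Its main theorem bounds $H$ on both sides in terms of $Q$ and the extreme positive Laplacian eigenvalues. We give a simpler proof of the full theorem, using only the fact that an average lies between its smallest and largest terms. The proof shows that the FINGER bounds are relaxations of two classical bounds that do not involve $Q$, and it settles the equality case at the same time. The same estimates give the asymptotic guarantees of FINGER under a weaker hypothesis, with error $O(1)$ in place of $o(\ln n)$.

## 1. Introduction

After division by its trace, the Laplacian of a graph has eigenvalues that form a probability distribution. The Shannon entropy of this distribution is the VNGE (Braunstein et al., 2006), which is used to measure the complexity of networks and to compare them. Since large graphs are expensive to diagonalize, Chen et al. (2019) introduced FINGER, a pair of estimators built from a quantity $Q$ that can be read off the edge weights. Their error analysis rests on their Theorem 1:

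$$
-Q\,\frac{\ln\lambda_{\max}}{1-\lambda_{\min}}\;\le\; H\;\le\;-Q\,\frac{\ln\lambda_{\min}}{1-\lambda_{\max}}, \tag{1}
$$

with equality for uniformly weighted complete graphs. Here $\lambda_{\min}$ and $\lambda_{\max}<1$ are the extreme positive eigenvalues of the trace-normalized Laplacian.

Inequality (1) looks like a comparison of $H$ with $Q$, and the existing arguments compare the two eigenvalue by eigenvalue. That comparison is unnecessary. The entropy already lies between $-\ln\lambda_{\max}$ and $-\ln\lambda_{\min}$, and the remaining factors in (1) can only widen this interval.

**Contributions.**

- We prove (1) and its equality statement by reading $H$ and $Q$ as averages. No auxiliary function is introduced, and the equality case needs no separate evaluation of $H$ or $Q$. The original proof is itself short, so the saving in length is modest. The gain is that its central step disappears while the conclusion becomes stronger.
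- We replace the three limit computations in Corollaries 1–3 of Chen et al. by explicit inequalities valid for every graph. These need no assumption on $\lambda_{\min}$.

**Related Work.** We know of two earlier arguments for all or part of (1). Chen et al. (2019) multiply and divide each term of $H$ by $1-\lambda_i$, bound the quotient $-\ln\lambda_i/(1-\lambda_i)$, and sum with the new weights $\lambda_i(1-\lambda_i)$. They then compute $H$ and $Q$ for the complete graph. Choi et al. (2018, Lemma 2(2) and Theorem 1(3)) differentiate an auxiliary function to obtain an inequality equivalent to $H\ge -Q\ln\lambda_{\max}/(1-\lambda_{\max})$. This is at least as sharp as our lower bounds, but it concerns only the lower half of (1).

Our ingredients are classical. The view of entropy as a mean is central to Rényi (1961). The quantities $-\ln\lambda_{\max}$ and $-\ln\lambda_{\min}$ are the Rényi entropies of orders $+\infty$ and $-\infty$ of the positive spectrum (see Harremoës, 2009), and it is well known that they enclose $H$. Dairyko et al. (2016) used the order-two entropy as a lower bound on VNGE. What we add is the observation that (1) follows from the two extreme bounds, which we have not seen stated. A constant additive error is already known for a different estimator, the entropy of the degree sequence of an unweighted graph (Liu et al., 2021).

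## 2. FINGER by Averaging: Theory

### 2.1 Background and Preliminaries

Let $\mathcal G$ be the class of finite undirected simple graphs with nonnegative edge weights, not all zero. For $G\in\mathcal G$ on $n$ nodes, write $\mathbf W=(w_{ij})$ for the weight matrix and $s_i=\sum_j w_{ij}$ for the strength of node $i$. The Laplacian $\mathbf L=\operatorname{diag}(s_1,\dots,s_n)-\mathbf W$ satisfies

$$
\mathbf x^{\top}\mathbf L\mathbf x=\sum_{i<j}w_{ij}(x_i-x_j)^2, \tag{2}
$$

so it is positive semidefinite. Put $c=1/\operatorname{trace}(\mathbf L)$ and $\mathbf L_N=c\,\mathbf L$. Let $\lambda_1,\dots,\lambda_{n_+}$ be the positive eigenvalues of $\mathbf L_N$, with largest $\lambda_{\max}$ and smallest $\lambda_{\min}$. They sum to $1$. The VNGE and its quadratic proxy are

$$
H=\sum_{i=1}^{n_+}\lambda_i\,(-\ln\lambda_i),\qquad Q=\sum_{i=1}^{n_+}\lambda_i\,(1-\lambda_i). \tag{3}
$$

For a symmetric matrix, the squared eigenvalues and the squared entries have the same sum. Hence $Q$ agrees with the expression that FINGER computes:

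$$
Q=1-c^2\Big(\sum_i s_i^2+2\sum_{i<j}w_{ij}^2\Big). \tag{4}
$$

The results below are proved in the supplementary material.

### 2.2 Bounds on von Neumann Graph Entropy

Both sums in (3) are averages with weights $\lambda_i$. The first gives the two inner inequalities of the next theorem, and the second gives the two outer ones.

**Theorem 1** (Approximation bounds on $H$). *Let $G\in\mathcal G$ have $\lambda_{\max}<1$. Then*

$$
-Q\,\frac{\ln\lambda_{\max}}{1-\lambda_{\min}}\;\le\;-\ln\lambda_{\max}\;\le\; H\;\le\;-\ln\lambda_{\min}\;\le\;-Q\,\frac{\ln\lambda_{\min}}{1-\lambda_{\max}}. \tag{5}
$$

*If $G$ is complete and its edge weights are equal, all five terms equal $\ln(n-1)$.*

Deleting the second and fourth terms gives Theorem 1 of Chen et al. (2019), with the same hypothesis.

For their asymptotic results, Chen et al. assume $n_+=\Omega(n)$ and $\lambda_{\min}=\Omega(\lambda_{\max})$. As in their proofs, we take this to mean that there are constants $\alpha,\gamma>0$ such that, for all large $n$,

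$$
n_+\ge\alpha n,\qquad \lambda_{\min}\ge\gamma\lambda_{\max}. \tag{6}
$$

We use the single parameter $\beta=n\lambda_{\max}\ge1$ instead. Condition (6) implies $\beta=O(1)$, because $1\ge n_+\lambda_{\min}\ge\alpha\gamma\beta$.

**Corollary 1** (Asymptotic equivalence of $Q$). *Every $G\in\mathcal G$ satisfies*

$$
-\frac{\ln\beta}{\ln n}\;\le\;\frac{H}{\ln n}-Q\;\le\;\frac{\beta}{n}.
$$

*In particular, $H/\ln n-Q\to0$ as $n\to\infty$ whenever $\beta=O(1)$.*

### 2.3 FINGER-$\widehat H$: Error Bound Using $\lambda_{\max}$

The first FINGER estimator is $\widehat H=-Q\ln\lambda_{\max}$. Chen et al. show that its error is $o(\ln n)$ under (6). In fact the error stays bounded.

**Corollary 2** ($O(1)$ approximation error of $\widehat H$). *Every $G\in\mathcal G$ satisfies*

$$
0\le H-\widehat H\le\ln\beta+1/e.
$$

*In particular, the error is $O(1)$ whenever $\beta=O(1)$.*

### 2.4 FINGER-$\widetilde H$: Error Bound Using $s_{\max}$

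The second estimator is $\widetilde H=-Q\ln(2c\,s_{\max})$, where $s_{\max}=\max_i s_i$. Let $r=nc\,s_{\max}$ be the ratio of the largest strength to the average strength.

**Corollary 3** ($O(1)$ approximation error of $\widetilde H$). *Every $G\in\mathcal G$ satisfies $r\le\beta\le2r$ and*

$$
0\le H-\widehat H\le H-\widetilde H\le\ln(2r)+1/e.
$$

*In particular, both errors are $O(1)$ whenever $\beta=O(1)$.*

Thus the hypothesis $\beta=O(1)$ is equivalent to $r=O(1)$ and can be checked without computing an eigenvalue.

The other theorem of Chen et al. is an algebraic rule for updating $Q$, independent of (1). We include it for completeness, with a condensed form of their computation.

**Theorem 2** (Incremental update of $Q$). *Let $G'\in\mathcal G$ arise from $G\in\mathcal G$ by weight changes $\Delta w_{ij}$ on a common node set. Put $\Delta s_i=\sum_j\Delta w_{ij}$, $\Delta S=\sum_i\Delta s_i$, and*

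$$
\Delta Q=\sum_i\big(2s_i\Delta s_i+(\Delta s_i)^2\big)+2\sum_{i<j}\big(2w_{ij}\Delta w_{ij}+(\Delta w_{ij})^2\big).
$$

*Then the proxy of $G'$ is*

$$
Q'=1-\frac{1-Q+c^2\Delta Q}{(1+c\Delta S)^2}.
$$

## 3. Examples

**The effect of regularity.** If all strengths are equal, then $r=1$ and both estimators are within $\ln2+1/e<1.07$ of $H$ for every $n$. This covers graphs that (6) excludes. For example, the unweighted cycle has Laplacian eigenvalues $2-2\cos(2\pi k/n)$, so $\lambda_{\min}/\lambda_{\max}\to0$.

**The effect of a hub.** Some hypothesis is needed for the asymptotic statements. The unweighted star has positive Laplacian eigenvalues $n$ (once) and $1$ ($n-2$ times). Hence

$$
H=\ln(2n-2)-\frac{n}{2n-2}\ln n=\tfrac12\ln n+O(1),
$$

while $\lambda_{\max}>1/2$ gives $0\le\widehat H\le\ln2$. This also explains the form of (6). A footnote of Chen et al. defines $\Omega$ by a limit superior. Read literally, it would admit a sequence alternating between complete graphs and stars, for which $(H-\widehat H)/\ln n$ does not tend to zero.

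## 4. Conclusion

The main theorem behind FINGER follows from bounding the two averages $H$ and $Q$ separately by their extreme terms. Together with $H\le\ln n$, the same bounds show that both FINGER estimators have bounded error whenever the largest strength is within a constant factor of the average strength.

# Supplementary Material

## A. Proof of Theorem 1

By (3), $H$ is a weighted average of the numbers $-\ln\lambda_i$, and $Q$ is a weighted average of the numbers $1-\lambda_i$. Therefore

$$
-\ln\lambda_{\max}\le H\le-\ln\lambda_{\min},\qquad 1-\lambda_{\max}\le Q\le1-\lambda_{\min}. \tag{S1}
$$

Since $\lambda_{\max}<1$, the second pair says that $\frac{Q}{1-\lambda_{\min}}\le1\le\frac{Q}{1-\lambda_{\max}}$. Multiplying the positive endpoints of the first pair by these respective factors gives (5).

For the complete graph with common weight $w$, the matrix $\mathbf L=w(n\mathbf I-\mathbf 1\mathbf 1^{\top})$ vanishes on $\mathbf 1$ and is scalar on $\mathbf 1^{\perp}$. So $\lambda_{\min}=\lambda_{\max}=1/(n-1)$. Both intervals in (S1) are then single points, and every term of (5) equals $\ln(n-1)$. ∎

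*Remark.* The same reasoning gives equality throughout (5) whenever $\lambda_{\min}=\lambda_{\max}$. Otherwise both averages have distinct terms with positive weights, so every inequality in (S1) and (5) is strict. Note also that (S1) holds for all $G\in\mathcal G$, including those with $\lambda_{\max}=1$.

## B. Proof of Corollary 1

Concavity of the logarithm gives $H=\sum_i\lambda_i\ln(1/\lambda_i)\le\ln n_+\le\ln n$. Substituting $\lambda_{\max}=\beta/n$ in (S1), we obtain

$$
1-\frac{\ln\beta}{\ln n}\le\frac{H}{\ln n}\le1,\qquad 1-\frac{\beta}{n}\le Q\le1.
$$

Subtracting gives the claim. ∎

## C. Proof of Corollary 2

Write

$$
H-\widehat H=(H+\ln\lambda_{\max})+(1-Q)(-\ln\lambda_{\max}).
$$

By (S1) and $H\le\ln n$, the first summand lies in $[0,\ln\beta]$. By (S1), $0\le1-Q\le\lambda_{\max}$. The second summand is therefore nonnegative and at most $-\lambda_{\max}\ln\lambda_{\max}\le1/e$. ∎

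## D. Proof of Corollary 3

We first prove the standard bounds $c\,s_{\max}\le\lambda_{\max}\le2c\,s_{\max}$ (cf. Fiedler, 1973; Anderson and Morley, 1985). For the lower bound, take the Rayleigh quotient of $\mathbf L_N$ at the coordinate vector of a node of largest strength. For the upper bound, insert $(x_i-x_j)^2\le2x_i^2+2x_j^2$ in (2) to get

$$
\mathbf x^{\top}\mathbf L\mathbf x\le2\sum_i s_ix_i^2\le2s_{\max}\|\mathbf x\|^2.
$$

Multiplying the bounds by $n$ gives $r\le\beta\le2r$. Since $0\le Q\le1$,

$$
0\le\widehat H-\widetilde H=Q\ln\frac{2r}{\beta}\le\ln\frac{2r}{\beta}.
$$

Adding this to Corollary 2 completes the proof. ∎

## E. Proof of Theorem 2

By (4), the quantity $\sum_i s_i^2+2\sum_{i<j}w_{ij}^2$ equals $(1-Q)/c^2$. Expanding the squares shows that it changes by $\Delta Q$ on passing to $G'$. The trace changes from $1/c$ to $1/c+\Delta S$. Applying (4) to $G'$ gives

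$$
1-Q'=\frac{(1-Q)/c^2+\Delta Q}{(1/c+\Delta S)^2}=\frac{1-Q+c^2\Delta Q}{(1+c\Delta S)^2}.
$$

∎
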